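\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\title{The least pressure of the Hopfield model\\ over incoherent binary patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask how small the pressure of the Hopfield model can be when its $K\sim\alpha N$ binary patterns are chosen freely. We call the patterns incoherent if they lie in a subspace whose projection is entrywise close to $\alpha$ times the identity, in a fourth-moment sense. For $0<\alpha\le1/4$ and every temperature, we prove that the least limiting pressure of incoherent patterns is given by an explicit one-dimensional variational formula, which has a first order transition. For $1/4<\alpha<1$ the same holds outside a bounded interval of temperatures. The lower bound needs no randomness in the patterns, and it is attained by submatrices of suitable Hadamard matrices. Without incoherence, the formula gives the asymptotic minimum over all sign matrices up to $O(\alpha^{3/2})$, uniformly in the temperature.
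\end{abstract}

\section*{Introduction}

Genovese \cite{Gen} proved that the quenched pressure of a bipartite spin glass does not depend on the law of the couplings. For the Hopfield model he also sought a statement valid for every realization of the disorder. Theorem 3 of \cite{Gen} asserts that, provided the thermodynamic limit exists, the pressure with $\pm1$ patterns converges to its mean in $L_\infty$.

This cannot hold as stated: if all patterns coincide, the pressure grows linearly with $N$. The other side of the question is harder. The pressure is bounded below uniformly in the disorder, and one would like to know the best bound and the patterns that attain it. In this work we answer this question under a deterministic mean field condition on the span of the patterns, which we call incoherence. For loads $\alpha\le1/4$ the answer covers all temperatures.

For independent patterns, the limit of the pressure has recently been obtained \cite{ABC,BD,CCM}. It is also known for Ising models whose coupling matrix has Haar eigenvectors, at high temperature \cite{BS,FMWW} and now at all temperatures \cite{OAI}. These results concern typical disorder and do not bound the pressure of a given sample. For deterministic matrices, the free energy under a spectral condition is studied in \cite{MR}, and the universality of message passing algorithms under delocalization assumptions in \cite{DLS}.

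The formula we find comes from physics. For orthogonal patterns the Hebb rule is the projection rule, which Kanter and Sompolinsky \cite{KS} analysed with replicas. Marinari, Parisi and Ritort \cite{MPR} proposed to describe deterministic orthogonal couplings by random ones, up to a few crystalline states. Our functional is the TAP functional of Parisi and Potters \cite{PP} for a random projection, evaluated along a pattern. We prove that it is a lower bound for every incoherent family of patterns, and that binary patterns can attain it.

The lower bound uses a martingale in the cube, in the spirit of stochastic localization \cite{El}. Resolvent covariances and their analysis by free probability were used for Gaussian couplings by Jekel, Sandhu and Shi \cite{JSS}. Here the couplings are deterministic, and freeness has to come from the martingale itself. This is the role of Lemma 2, which does for dependent diagonal matrices what random signed permutations do in \cite{AF}. For the upper bound we randomize Sylvester's doubling of Hadamard matrices. As in Kac's collision model \cite{Kac}, repeated doubling makes a vector Gaussian, here up to a sparse part. The sparse part accounts for retrieval.

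Section 1 fixes the notation, Section 2 states the results, and Section 3 proves them. Section 4 gives some consequences and describes what remains open.

\section{The Structure of the Model}

The patterns $\xi^1,\dots,\xi^K$ are the rows of a matrix $\xi\in\{\pm1\}^{K\times N}$. The couplings are $J=\xi^T\xi/N$, so that $J_{ii}=K/N$. The pressure is
\begin{equation}\label{A}
A_N(\beta,\xi)=\frac1N\log\Big(2^{-N}\!\!\sum_{\sigma\in\{\pm1\}^N}\!\! e^{\beta\sigma\cdot J\sigma/2}\Big)
=\frac1N\log\E\prod_{i=1}^N\cosh\Big(\sqrt{\tfrac\beta N}\,(\xi^Tz)_i\Big),
\end{equation}
where $z$ is a standard Gaussian vector in $\R^K$. The second expression is the bipartite form of the model. The pressure is nondecreasing in $\beta$. Unless stated otherwise, $K/N\to\alpha\in(0,1)$ and $\xi=\xi_N$ is a deterministic sequence.

We write $\|M\|$ for the operator norm, $\|M\|_p^p=\sum_{i,j}|M_{ij}|^p$, and $\circ$ for the entrywise product. The patterns are \emph{incoherent} if they belong to the range of an orthogonal projection $P=P_N$ such that
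\begin{equation}\label{inc}
\|P-\alpha\,\Id\|_4^4=o(N).
\end{equation}
Orthogonal patterns are incoherent as soon as $\max_{i\ne j}|J_{ij}|\to0$, since one can take $P=J$. Independent unbiased patterns satisfy \eqref{inc} in probability, by the Sherman--Morrison formula and the usual lower bound on the least singular value. We measure the lack of orthogonality by
\[
\kappa_N=\frac1K\sum_{\mu\ne\nu}\Big(\frac{\xi^\mu\cdot\xi^\nu}{N}\Big)^2=\frac{\|J\|_2^2}{K}-1 .
\]

Define the entropies
\[
I(m)=\tfrac{1+m}2\log(1+m)+\tfrac{1-m}2\log(1-m),\qquad
\Lambda(r)=\alpha\log\tfrac\alpha r+(1-\alpha)\log\tfrac{1-\alpha}{1-r}.
\]
For $b\ge0$ put $G(b)=\frac12\max_{0<r<1}\{br-\Lambda(r)\}$. The maximizer is
\[
R(b)=2G'(b)=\frac{b-1+\sqrt{(b-1)^2+4\alpha b}}{2b},\qquad R(0)=\alpha,
\]
the $R$-transform of a projection of normalized trace $\alpha$. The variational formula is
\begin{equation}\label{Phi}
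A_*(\alpha,\beta)=\max_{0\le m\le1}\Phi(m),\qquad
\Phi(m)=\frac{\beta m^2}2-I(m)+G\big(\beta(1-m^2)\big).
\end{equation}

Let $p(b)=b^2R'(b)$. For $r=R(b)$, the equation $b=\Lambda'(r)$ gives
\begin{equation}\label{id}
\begin{gathered}
b=\frac{r-\alpha}{r(1-r)},\qquad 1+br=\frac{1-\alpha}{1-r},\qquad b(1-r)=1-\frac\alpha r,\\
p(b)=\frac{(r-\alpha)^2}{r(r-\alpha)+\alpha(1-r)},\qquad
\frac b{p(b)}=q(r):=\frac1{1-r}+\frac{\alpha}{r(r-\alpha)} .
\end{gathered}
\end{equation}
We call $m\in[0,1)$ \emph{stable} if $p(\beta\chi)<\chi$ for all $0<\chi\le1-m^2$. Equivalently, $\beta<q(r)$ for all $\alpha<r\le R(\beta(1-m^2))$. In particular, every $m\in[0,1)$ is stable when
\[
\beta<\beta_1(\alpha):=\min_{\alpha<r<1}q(r).
\]

\section{Results}

We need two lemmas. The first describes the variational problem.

\begin{lemma}
There is $\beta_c(\alpha)\in(1,\infty)$ such that $\Phi$ has a positive maximizer if and only if $\beta\ge\beta_c$. The function $A_*$ is not differentiable in $\beta$ at $\beta_c$. Every positive maximizer $m$ is stable and satisfies $R(\beta(1-m^2))\le\sqrt\alpha$. If $\alpha\le1/4$, then $\beta_c(\alpha)<\beta_1(\alpha)$.
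\end{lemma}

The second produces freeness without any invariance of the matrix $Q$.

\begin{lemma}
Let $Q$ be a deterministic real $N\times N$ matrix with $\|Q\|\le1$. Let $\Delta^1,\dots,\Delta^k$ be diagonal matrix martingales on $[0,T]$, started at zero, whose diagonals have differentials $S^j_t\,dB_t$ for a Brownian motion $B$ of any dimension. Assume $\|\Delta_t^j\|,\|S_t^j\|\le L$. Then, for $t\le T$ and a constant $C=C(k,L,T)$,
\[
\E\|Q\Delta^1_tQ\cdots\Delta^k_tQ\|_4^4\le C\|Q\|_4^4 .
\]
If $k\ge1$ and $X_t$ is this product, possibly without one or both of the outer factors $Q$, then $\|\E X_t\|_2\le CN^{1/4}\|Q\|_4$.
\end{lemma}

Our first result is the lower bound.

\begin{theorem}
Let the patterns be incoherent, let $\beta>0$, and let $m$ be stable. Then, with the convention $0\cdot\infty=0$,
\[
\liminf_NA_N(\beta,\xi)\ge\Phi(m)+\frac{\beta m^2}2\liminf_N\kappa_N .
\]
\end{theorem}

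The upper bound holds for every load in $(0,1)$ and every temperature.

\begin{theorem}
Let $K/N\to\alpha\in(0,1)$. There is an incoherent sequence of binary patterns, with $\kappa_N\to0$, such that
\[
\limsup_NA_N(\beta,\xi)\le A_*(\alpha,\beta)\qquad\text{for all }\beta>0 .
\]
\end{theorem}

Lemma 1 and the two theorems give the main result. The point $\beta=\beta_1$ is included by monotonicity of $A_N$ and continuity of $A_*$.

\begin{corollary}
Assume that $\alpha\le1/4$, or that $\beta\le\beta_1(\alpha)$, or that $\beta\ge\beta_c(\alpha)$. Then
\[
\min_{(\xi_N)\ \mathrm{incoherent}}\ \liminf_N A_N(\beta,\xi_N)=A_*(\alpha,\beta),
\]
and the pressure of the patterns of Theorem 2 converges to $A_*(\alpha,\beta)$. For $\alpha\le1/4$, one sequence of patterns is therefore optimal among incoherent ones at all temperatures, and it has a first order transition at $\beta_c$.
\end{corollary}

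Finally, dropping incoherence can lower the minimum only by a term of higher order in the load.

\begin{theorem}
There is a universal constant $C$ such that, for all $K<N$, $\beta>0$ and $\xi\in\{\pm1\}^{K\times N}$, with $\alpha=K/N$,
\[
A_N(\beta,\xi)\ge A_*(\alpha,\beta)-C\alpha^{3/2}.
\]
\end{theorem}

\section{Proofs}

\begin{proof}[Proof of Lemma 1]
\emph{The threshold.} For $x>0$, the inequality $\log t\le t-1$ gives
\[
\alpha\log\frac{rx}\alpha+(1-\alpha)\log\frac{(1-r)(\beta+x)}{1-\alpha}\le\beta+x-\beta r-1 .
\]
Taking $x=\alpha$ we obtain
\begin{equation}\label{Gup}
\beta-2G(\beta)\ge1-\alpha+\alpha\log\alpha+(1-\alpha)\log(\beta+\alpha).
\end{equation}
Hence $\Phi(1)>\Phi(0)$ for large $\beta$. Write $\chi=1-m^2$ and $r=R(\beta\chi)$. By \eqref{id},
\begin{gather*}
\Phi'(m)=\beta(1-r)m-\artanh m,\qquad
\chi\Phi''(m)=\frac{2m^2p(\beta\chi)}{\chi}-\frac\alpha r,\\
\partial_\beta\big(\Phi(m)-\Phi(0)\big)=\frac\alpha{2\beta}\Big(\frac1r-\frac1{R(\beta)}\Big)>0\qquad(m>0).
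\end{gather*}
Thus $0$ is the only maximizer for $\beta\le1$, and it is always a nondegenerate local maximum. So there is a first value $\beta_c>1$ at which a positive maximizer exists. By the last inequality, $0$ is not a maximizer for $\beta>\beta_c$, and $A_*$ has a corner at $\beta_c$.

\emph{Stability.} A positive maximizer satisfies $m<1$, $\Phi'(m)=0$ and $\Phi''(m)\le0$. From $\Phi'(m)=0$ we get $\beta(1-r)\ge1$, that is, $\chi\le1-\alpha/r$. Hence $\alpha/r\le m^2$, and $\Phi''(m)\le0$ gives
\[
p(\beta\chi)\le\frac\chi2\le\frac{r-\alpha}{2r}.
\]
By \eqref{id} it follows that $r(r-\alpha)\le\alpha(1-r)$, which is $r^2\le\alpha$. Consequently
\[
q'(r)=\frac1{(1-r)^2}-\frac{\alpha(2r-\alpha)}{r^2(r-\alpha)^2}\le0 .
\]
Since $q$ is convex, $q(s)\ge q(r)\ge2\beta$ for $\alpha<s\le r$. So $m$ is stable.

\emph{The case $\alpha\le1/4$.} Put $t=(r-\alpha)/(1-r)$ and $u=t+\alpha$. Then
\[
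(1-\alpha)q(r)=1+t+\frac{\alpha(1+t)^2}{t(t+\alpha)}\ge1-\alpha+u+\max\Big(\frac{4\alpha}u,\frac\alpha{u^2}\Big),
\]
and therefore
\begin{equation}\label{b1}
(1-\alpha)\beta_1\ge1-\alpha+\max\big(4\sqrt\alpha,\ 3(\alpha/4)^{1/3}\big).
\end{equation}

Let $1<b\le11/4$ and $\beta=b/(1-\alpha)\le11/3$. Set
\[
c(b)=\max_m\{bm^2-2I(m)\}-b+1+\log b .
\]
We have $(1-\alpha)\log\frac{\beta+\alpha}{b}\ge(1-\alpha)(\frac54\alpha+\frac12\alpha^2)\ge\alpha$. Together with \eqref{Gup} and $G(y)\ge\alpha y/2$, this yields
\begin{equation}\label{crit}
2\big(A_*-\Phi(0)\big)\ge c(b)-\alpha\log(b/\alpha).
\end{equation}
The choice $m=1$ gives $c(b)\ge1-\log4+\log b$. Also, writing $b=h\coth h$,
\[
c'(b)=b^{-1}-\cosh^{-2}h\ge b^{-1}-b^{-3}\ge 2(b-1)b^{-3},
\]
by Lazarevi\'c's classical inequality $\cosh h\le(\sinh h/h)^3$. Hence $c(b)\ge(1-1/b)^2$. It remains to find $b$, at most the right side of \eqref{b1}, for which the right side of \eqref{crit} is positive.

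If $\alpha\le1/32$, take $b=1+\frac74\alpha^{1/3}\le1.56$. We need $b^2\alpha^{1/3}\log(b/\alpha)<49/16$. With $b$ replaced by $1.56$, the left side is increasing in $\alpha$ on this range, and at $\alpha=1/32$ it is less than $3.01$.

If $1/32\le\alpha\le1/4$, take $b=1-\alpha+4\sqrt\alpha$. We need
\[
F(\alpha):=(1-\alpha)\log b+\alpha\log\alpha>\log4-1=0.386\dots
\]
Differentiation gives $\alpha bF''\le1+\sqrt\alpha+\alpha-1/\sqrt\alpha<0$, so $F$ is concave. Since $F(1/32)>0.391$ and $F(1/4)>0.412$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Lemma 2]
Let $\|M\|_S=\|MM^T\|_2^{1/2}$ be the Schatten norm of order four. We use
\begin{equation}\label{norms}
\begin{gathered}
\|M\|_4\le\|M\|_S,\qquad \|M\|_2\le N^{1/4}\|M\|_S,\\
\|M\circ M\|\le\|M\|^2,\qquad \|M\circ X\|_S\le\|M\|\,\|X\|_4 .
\end{gathered}
\end{equation}
The first follows by keeping only the diagonal of $MM^T$, the second from Cauchy--Schwarz, and the third from Schur's test. For the fourth, let $F=(M\circ M)(X\circ X)^T$. By Cauchy--Schwarz,
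\[
\|M\circ X\|_S^4=\sum_{i,l}\Big(\sum_jM_{ij}X_{ij}M_{lj}X_{lj}\Big)^2\le\sum_{i,l}F_{il}F_{li}\le\|F\|_2^2\le\|M\|^4\|X\|_4^4 .
\]

We argue by induction on $k$, the case $k=0$ being trivial. Let $W=Q\Delta^1Q\cdots\Delta^kQ$. Denote by $W^{<j}$, $W^{>j}$ and $W^{jl}$ the parts of this product before $\Delta^j$, after $\Delta^j$, and strictly between $\Delta^j$ and $\Delta^l$. They are shorter products of the same type, with bounded operator norms. By It\^o's formula,
\[
dW=\sum_jW^{<j}\,d\Delta^j\,W^{>j}+Z\,dt,\qquad
Z=\sum_{j<l}W^{<j}\big[(S^jS^{l\,T})\circ W^{jl}\big]W^{>l}.
\]
By \eqref{norms}, $\|Z\|_4\le\|Z\|_S\le C\sum_{j<l}\|W^{jl}\|_4$. The quadratic variation of $W_{ab}$ grows at rate at most $C\sum_j\sum_i(W^{<j}_{ai})^2(W^{>j}_{ib})^2$. Therefore the drift of $\|W\|_4^4$ is at most
\begin{align*}
&4\|W\|_4^3\|Z\|_4+C\sum_j\|W\circ W\|_2\,\|W^{<j}\circ W^{<j}\|\,\|W^{>j}\circ W^{>j}\|_2\\
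&\qquad\le C\Big(\|W\|_4^4+\sum_{j<l}\|W^{jl}\|_4^4+\sum_j\|W^{>j}\|_4^4\Big).
\end{align*}
Since $W_0=0$, the induction hypothesis and Gronwall's lemma prove the first claim.

The process $X$ also starts at zero, and its drift has the same form as $Z$. Hence $\|\E X_t\|_S\le C\|Q\|_4$, and \eqref{norms} gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem 1]
The average of $\xi^\mu\cdot J\xi^\mu$ over $\mu$ is $N(1+\kappa_N)$. Choose a pattern $\zeta$ with $\zeta\cdot J\zeta\ge N(1+\kappa_N)$. Then $A_N\ge\beta(1+\kappa_N)/2-\log2$. Passing to a subsequence, we may thus assume that $\kappa_N$ is bounded, that is, $\|J\|_2=O(\sqrt N)$.

\emph{Step 1: a bound in terms of martingales.} For $x\in(-1,1)^N$ define
\[
\mathcal G(x)=\inf_{h\in\R^N}\Big\{\log\Big(2^{-N}\sum_\sigma e^{\beta\sigma\cdot J\sigma/2+h\cdot\sigma}\Big)-h\cdot x\Big\}.
\]
The infimum is attained at the field whose Gibbs measure has mean $x$. If $V(x)$ is the covariance of that measure, then $\nabla^2\mathcal G=-V^{-1}$ and $\tr V(x)=\sum_i(1-x_i^2)$. Its entropy is nonnegative and $J$ is positive semidefinite, so
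\[
\tfrac\beta2\,x\cdot Jx-N\log2\le\mathcal G(x)\le NA_N .
\]
Let $dx_t=S_t\,dB_t+S'_t\,dB'_t$ be a martingale in the open cube with $x_0=m\zeta$. Here $B,B'$ are independent Brownian motions in $\R^N$, and $S,S'$ are bounded. For any real $\lambda$,
\[
\tr(V^{-1}SS^T)-2\lambda\tr S+\lambda^2\tr V=\|V^{-1/2}S-\lambda V^{1/2}\|_2^2\ge0 .
\]
Apply It\^o's formula to the bounded concave function $\mathcal G$, after localization, and optimize over a deterministic $\lambda$ at each time. We get
\begin{equation}\label{mart}
\begin{split}
NA_N\ge{}&\frac{N\beta m^2}2(1+\kappa_N)-N\log2\\
&+\frac12\int_0^T\Big(\beta\,\E\tr(JS_tS_t^T)+\frac{(\E\tr S_t)^2}{\E\tr V(x_t)}\Big)dt .
\end{split}
\end{equation}

\emph{Step 2: the choice of $S$ in a free model.} Let $du=(1-u^2)\,dw$ and $u_0=m$, where $w$ is a real Brownian motion. This diffusion stays in $(-1,1)$. Put
\[
d=1-u_t^2,\qquad \chi=\E d,\qquad \omega=\E d^2,\qquad r=R(\beta\chi),\qquad p=p(\beta\chi).
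\]
Then $\dot\chi=-\omega$ and $\chi^2\le\omega\le\chi$. So $\chi$ decreases from $\chi_0=1-m^2$ to $0$. Since $I''(u)=1/(1-u^2)$, It\^o's formula gives
\begin{equation}\label{ent}
\frac12\int_0^\infty\chi\,dt=\log2-I(m).
\end{equation}

Fix $t$. Realize $d$ in an algebra with tracial state $\tau$, free from a projection $\pi$ with $\tau(\pi)=\alpha$, and write $|y|^2=\tau(yy^*)$. Consider the centered elements
\[
a=\frac d\chi-1,\qquad e=\frac{(r-\alpha)(\pi-\alpha)}{\alpha(1-\alpha)} .
\]
We have $|a|^2=\omega/\chi^2-1$ and, by \eqref{id}, $|e|^2=p/(1-p)$. Hence
\[
1-|a|^2|e|^2=\frac{1-p\omega/\chi^2}{1-p}>0,
\]
because $m$ is stable and $\omega\le\chi$. This is the only use of stability.

By freeness, distinct alternating words in $a$ and $e$ are orthogonal, and the norm of a word is the product of the norms of its letters. Thus the series
\[
y=1+e+ea+eae+\cdots,\qquad y'=1+a+ae+aea+\cdots
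\]
converge in the norm $|\cdot|$, uniformly for $t\le T$, and
\[
|y|^{-2}=1-p\omega/\chi^2,\qquad \chi^2|y'|^2=\omega(1-p)|y|^2 .
\]
Moreover $d\,y=\chi(1+a)y=\chi(1+e)y'$, since both sides are $\chi$ times the sum of all alternating words. This is the expansion of a free resolvent used by Haagerup \cite{Ha}.

If $f$ is a centered function of $d$, every word in $fy$ begins with $f$, and so $fy$ is orthogonal to $y$. Thus the conditional expectation of $yy^*$ given $d$ is the constant $|y|^2$. The same holds for the partial sums $y_n$ of $y$, and for $y'$ with $\pi$ in place of $d$. Since $\tau(\pi(1+e)^2)=r^2/\alpha$, the element $s=d\,y/|y|$ satisfies
\begin{equation}\label{rates}
\tau(\pi ss^*)=\omega\,\frac{(1-p)r^2}\alpha=\omega\,\frac{d}{d\chi}\big(\chi R(\beta\chi)\big),\qquad
\frac{\tau(s)^2}\chi=\chi-\frac{p\,\omega}\chi .
\end{equation}
Here we used $(1-p)r^2/\alpha=r+p/(\beta\chi)$, which follows from \eqref{id}.

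Put $r_0=R(\beta\chi_0)$. Since $\omega\,dt=-d\chi$ and $b=\Lambda'(R(b))$,
\[
\int_0^\infty\frac{p\,\omega}\chi\,dt=\int_0^{\beta\chi_0}bR'(b)\,db=\Lambda(r_0).
\]
With \eqref{ent} and \eqref{rates}, this gives
\begin{equation}\label{total}
\begin{split}
\frac12\int_0^\infty\Big(\beta\tau(\pi ss^*)+\frac{\tau(s)^2}\chi\Big)dt
&=\log2-I(m)+\frac{\beta\chi_0r_0-\Lambda(r_0)}2\\
&=\log2-I(m)+G(\beta\chi_0).
\end{split}
\end{equation}

\emph{Step 3: the martingale in dimension $N$.} Fix $T$ and $n$. For $x\in[-1,1]^N$ let $D=\diag(1-x_i^2)$. Let $Y=Y(t,x)$ be the matrix obtained from the polynomial $y_n/|y_n|$ by substituting $(D,P)$ for $(d,\pi)$. Its operator norm is bounded uniformly in $N$, $x$ and $t\le T$. Denote by $\ell_i$ the Euclidean length of its $i$th row, and set
\[
S=D\,\diag\big(1/\max(1,\ell_i)\big)\,Y,\qquad
S'=D\,\diag\big((1-\ell_i^2)_+^{1/2}\big).
\]
Extend these coefficients to $\R^N$ by projecting $x$ onto the cube. They are bounded and continuous, so $dx=S\,dB+S'\,dB'$ has a weak solution with $x_0=m\zeta$.

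By our normalization, each coordinate solves $dx_i=(1-x_i^2)\,dw_i$, where $w_i$ is a Brownian motion for the full filtration. Hence $x_t$ stays in the open cube, and each $D_{ii}(t)$ has exactly the law of $d$. The coordinates need not be independent.

Fix $t$, and let $f$ be a polynomial with $\E f(d)=0$. The function
\[
g(t',v)=\E\big[f(1-u_t^2)\mid u_{t'}=v\big],\qquad t'\le t,
\]
is smooth and even in $v$, with bounded derivative. The martingale $\diag(g(t',x_i(t')))$ starts at $0$, ends at $f(D_t)$, and satisfies the hypotheses of Lemma 2. We apply that lemma with $Q=P-\alpha\,\Id$.

Using only $\pi^2=\pi$ and centering, any noncommutative polynomial can be written as
\[
F(d,\pi)=c_0+c_1(\pi-\alpha)+f(d)+F_2(d,\pi).
\]
Here $f$ is centered, and $F_2$ is a combination of alternating products, of length at least two, of $\pi-\alpha$ and centered polynomials in $d$. The same identity holds for $(D_t,P)$. So Lemma 2 and \eqref{inc} give
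\begin{gather}
\big\|\E F(D_t,P)-c_0\,\Id-c_1Q\big\|_2=o(\sqrt N),\label{mean}\\
\E\sum_i\big(F(D_t,P)_{ii}-c_0-f(D_{ii}(t))\big)^4=o(N).\label{diag}
\end{gather}

\emph{Step 4: conclusion.} For $F=y_ny_n^*/|y_n|^2$, Step 2 shows that $c_0=1$ and $f(d)=0$. By \eqref{diag}, $\E\sum_i(\ell_i^2-1)^4=o(N)$, and hence $\E\|S-DY\|_2^2=o(N)$.

Put $s_n=d\,y_n/|y_n|$. By \eqref{mean} and $\tr Q=o(N)$, we have $N^{-1}\E\tr S_t\to\tau(s_n)$.

The patterns lie in the range of $P$, so $JP=J$. Therefore, for any $F$ as above,
\[
\tr J(c_0\,\Id+c_1Q)=K\big(c_0+(1-\alpha)c_1\big)=\frac K\alpha\,\tau(\pi F).
\]
Since $\|J\|_2=O(\sqrt N)$, estimate \eqref{mean} with $F=s_ns_n^*$ gives
\[
N^{-1}\E\tr(JS_tS_t^T)\to\tau(\pi s_ns_n^*).
\]
Finally, $\E\tr V(x_t)=N\chi$. In \eqref{mart} we let $N\to\infty$, by dominated convergence, then $n\to\infty$, and then $T\to\infty$. The theorem follows from \eqref{total}.
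\end{proof}

\begin{proof}[Proof of Theorem 2]
\emph{Step 1: the construction.} Suppose first that $N=2^LM$, where $M$ is the order of a Hadamard matrix $H_M$. We fix $L$ and let $M\to\infty$. The \emph{blocks of level $l$} are the consecutive intervals of length $2^lM$ in $\{1,\dots,N\}$.

For $0\le l\le L$, let $\Gamma_l$ act on each block of level $l$ by a uniform signed permutation, all of these being independent. For $l\ge1$, let $T_l$ act on each such block, with halves $x'$ and $x''$, by
\[
(x',x'')\mapsto(x'+x'',\,x'-x'')/\sqrt2 .
\]
Define
\[
U_0=\Gamma_0\,(\Id\otimes H_M)/\sqrt M,\qquad U_l=\Gamma_lT_lU_{l-1}.
\]
The matrix $U_l$ is block diagonal at level $l$, and its blocks are normalized Hadamard matrices. Let $\xi$ consist of the first $K$ rows of $\sqrt NU_L$. Then $J$ is a projection of rank $K$.

Fix $\beta$ and a small $\varepsilon>0$. Below, $\delta$ denotes quantities that depend only on $\alpha,\beta,\varepsilon$ and tend to zero with $\varepsilon$. We will show that, for all sufficiently large $L$,
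\begin{equation}\label{ann}
\limsup_{M\to\infty}\frac1N\log\E\,e^{NA_N(\beta,\xi)}\le A_*(\alpha,\beta)+\delta .
\end{equation}
Let $\sigma$ be uniform on the cube and $x^l=U_l\sigma$. On every block $B$ of level $l$ we have $|x^l_B|^2=|B|$, where $|B|$ is the cardinality.

Let $\nu_B(x)$ be the symmetrized empirical law of the coordinates of $x_B$. Let $\gamma_v$ be the centered Gaussian law of variance $v$, and let $\mathsf d$ be the transport distance with cost $\min(|a-b|,1)$. Call $x$ \emph{good at level $l$, with profile $(v_B)$}, if $v_B\in[0,1]\cap\varepsilon^3\mathbb Z$ and
\[
\sum_B|B|\,\mathsf d\big(\nu_B(x),\gamma_{v_B}\big)\le\varepsilon N,
\]
where $B$ runs over the blocks of level $l$. Whether $x^l$ is good with a given profile does not depend on $\Gamma_l$.

\emph{Step 2: some level is good.} We claim that there are $j_*$ and $c>0$, depending only on $\varepsilon$, with the following property. Let $l+j_*\le L$ and let $M$ be large. Given $\sigma$ and $\Gamma_0,\dots,\Gamma_{l-1}$, one of $x^{l+1},\dots,x^{l+j_*}$ is good at its level with probability at least $1-e^{-cN}$.

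For each block $b$ of level $l$, let $X_b$ have law $\nu_b(x^l)$, independently. These variables are symmetric and have variance one. Let $\eta>0$ be small. Choose $\lceil\eta^{-2}\rceil$ positive integers $j$, depending only on $\eta$, such that the intervals $(\eta2^{j/2},2^{j/2}/\eta]$ are disjoint, and let $j_*$ be the largest. For one of them, the average over $b$ of
\[
\E\big[X_b^2;\ \eta2^{j/2}<|X_b|\le2^{j/2}/\eta\big]
\]
is at most $\eta^2$. Fix this $j$.

For a block $B$ of level $l+j$, let $\mu_B$ be the law of $2^{-j/2}\sum_{b\subset B}X_b$. Split each $X_b$ according to whether its modulus lies above, in, or below the chosen interval. On average over $B$, the upper parts are all zero except with probability $\eta^2$, and the middle parts contribute variance at most $\eta^2$. The lower parts contribute independent centered terms bounded by $\eta$, of total variance at most one. Their sum is within Wasserstein distance $C\eta$ of the Gaussian of the same variance, by the $L^1$ Berry--Esseen theorem \cite{CGS}. For $\eta$ a small multiple of $\varepsilon$, rounding the variances gives a profile with
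\[
\sum_B|B|\,\mathsf d(\mu_B,\gamma_{v_B})\le\varepsilon N/2 .
\]

Now condition also on $\Gamma_{l+1},\dots,\Gamma_{l+j}$. Each coordinate of $x^{l+j}_B$ is $2^{-j/2}$ times a signed sum of one coordinate from each $x^l_b$, $b\subset B$. Hence $\E\,\nu_B(x^{l+j})=\mu_B$. A transposition or a sign change in $\Gamma_l$ alters at most $2^{j+1}$ coordinates of $x^{l+j}$. By Azuma's inequality, integrals of bounded functions against $\nu_B(x^{l+j})$ concentrate. All these laws have second moment one, so
\[
Y=\sum_B|B|\,\mathsf d\big(\nu_B(x^{l+j}),\mu_B\big)
\]
has mean $o(N)$, uniformly in the conditioning. Azuma's inequality for $Y$ then gives $\Pp(Y>\varepsilon N/2)\le\exp(-c'\varepsilon^24^{-j}N)$, with $c'$ universal. This proves the claim.

Applying the claim to consecutive groups of $j_*$ levels, we see that for large $L$ the probability that no level is good is at most $e^{-\beta N}$. Since $\sigma\cdot J\sigma\le N$, this event contributes at most $1$ to the expectation in \eqref{ann}.

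\emph{Step 3: good vectors are Gaussian plus sparse.} Fix a level $l$ and a profile $(v_B)$. Let $\mathcal K$ be the set of vectors $s$ with at most $2\varepsilon N$ nonzero coordinates and with $|s_B|^2\le|B|$ for all $B$. It has an $\varepsilon\sqrt N$-net $\mathcal N\subset\mathcal K$ of cardinality at most $e^{\delta N}$.

Let $x$ be good with this profile, with $|x_B|^2=|B|$. Let $Z$ have independent coordinates, of law $\gamma_{v_B}$ on $B$. For large $M$, the following event has probability at least $1/2$: there is a blockwise signed permutation $\tilde x$ of $x$ such that
\[
\sum_i\min(|\tilde x_i-Z_i|,1)\le2\varepsilon N,\qquad \sum_iZ_i^4\le4N,\qquad
\big||Z_B|^2-v_B|B|\big|\le\varepsilon|B|
\]
for all $B$. On this event let $\mathcal S=\{i:|\tilde x_i-Z_i|>1\}$ and $s=\tilde x\,1_{\mathcal S}$. Then $s\in\mathcal K$ and, by Cauchy--Schwarz,
\begin{equation}\label{dec}
|\tilde x-Z-s|^2\le2\varepsilon N+\sum_{i\in\mathcal S}Z_i^2\le5\sqrt\varepsilon\,N .
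\end{equation}
The vectors $s$ and $\tilde x-s$ have disjoint supports, and so
\begin{equation}\label{mass}
\sum_B\big||s_B|^2-(1-v_B)|B|\big|\le\delta N .
\end{equation}

\emph{Step 4: the cost of a profile.} We show that
\begin{equation}\label{cost}
\Pp\big(x^l\text{ is good with profile }(v_B)\big)\le\exp\Big(\delta N-\sum_B|B|\,I\big(\sqrt{1-v_B}\big)\Big).
\end{equation}
For $s\in\mathcal K$ put $m_B(s)=s_B\cdot x^l_B/|B|\in[-1,1]$. Suppose that $x^l$ is good with this profile. Undo the signed permutation in Step 3, rescale each nonzero block of the sparse part to norm $\sqrt{|B|}$, and pass to a nearest point $s\in\mathcal N$. By \eqref{mass} and the uniform continuity of $I$,
\[
\sum_B|B|\,I(m_B(s))\ge\sum_B|B|\,I\big(\sqrt{1-v_B}\big)-\delta N .
\]
For fixed $s$ and $U_l$, the variables $m_B(s)$ are independent under the law of $\sigma$. Concavity of $y\mapsto\log\cosh\sqrt y$ gives $\E\,e^{t|B|m_B(s)}\le(\cosh t)^{|B|}$. Hence $\Pp(|m_B(s)|\ge y)\le2e^{-|B|I(y)}$ and $\E\,e^{|B|I(m_B(s))}\le3|B|$. Markov's inequality and a union bound over $\mathcal N$ prove \eqref{cost}.

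\emph{Step 5: the gain from a profile.} Put $P'=U_lJU_l^T$. This projection depends only on $\Gamma_{l+1},\dots,\Gamma_L$. Since $U_l$ is block diagonal and $J_{ii}=K/N$,
\begin{equation}\label{tr}
\sum_{i\in B}P'_{ii}=\frac KN|B| .
\end{equation}
We have $\sigma\cdot J\sigma=N-|(\Id-P')x^l|^2$. Condition on everything except $\Gamma_l$, and suppose that $x^l$ is good with profile $(v_B)$. Then $x^l$ is uniform on the orbit of a good vector $x$.

Apply an independent uniform blockwise signed permutation to the pair $(\tilde x,Z)$ of Step 3. This makes $\tilde x$ uniform on the orbit and independent of the event in Step 3, and it preserves the law of $Z$. Put $r_B=R(\beta v_B)$ and $c_B=\beta(1-r_B)$. By \eqref{dec} and the bounds on $|Z_B|^2$,
\begin{multline*}
\E_{\Gamma_l}e^{\beta\sigma\cdot J\sigma/2}\le e^{(\beta/2+\delta)N}\sum_{s\in\mathcal N}
\E\exp\Big(-\frac\beta2\big|(\Id-P')(Z+s)\big|^2\\
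+\frac12\sum_Bc_B\big(|Z_B|^2-v_B|B|\big)\Big).
\end{multline*}
By \eqref{id}, $c_Bv_B=1-\alpha/r_B<1$. The last sum therefore tilts $Z$ into another centered Gaussian law. Completing the square shows that the expectation is largest at $s=0$.

Let $\mathsf v$ and $\mathsf r$ be the diagonal matrices with entries $v_B$ and $r_B$ on $B$. Write $P'=W^TW$ with $WW^T=\Id_K$. At $s=0$ the expectation equals $\exp(-\sum_Bc_Bv_B|B|/2)$ times the inverse square root of
\[
\det\big(\Id+\beta\mathsf v\mathsf r-\beta\mathsf v^{1/2}P'\mathsf v^{1/2}\big)
=\det(\Id+\beta\mathsf v\mathsf r)\,\det(W\Theta W^T),
\]
where $\Theta=\Id-\beta\mathsf v(\Id+\beta\mathsf v\mathsf r)^{-1}$. By \eqref{id}, for $i\in B$,
\[
1+\beta v_Br_B=\frac{1-\alpha}{1-r_B},\qquad
\Theta_{ii}=\frac\alpha{r_B}\cdot\frac{1-r_B}{1-\alpha}.
\]
Jensen's inequality, in an eigenbasis of $W\Theta W^T$, gives
\[
\log\det(W\Theta W^T)\ge\sum_iP'_{ii}\log\Theta_{ii}.
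\]
By \eqref{tr}, the logarithm of the full determinant is thus at least $\sum_B|B|\Lambda(r_B)-o(N)$. Since $\beta-c_Bv_B-\Lambda(r_B)=\beta(1-v_B)+2G(\beta v_B)$, we conclude that
\begin{equation}\label{gain}
\E_{\Gamma_l}e^{\beta\sigma\cdot J\sigma/2}\le
\exp\Big(\delta N+\sum_B|B|\Big[\frac{\beta(1-v_B)}2+G(\beta v_B)\Big]\Big).
\end{equation}
The product of the bounds \eqref{cost} and \eqref{gain} is
\[
\exp\Big(\delta N+\sum_B|B|\,\Phi\big(\sqrt{1-v_B}\big)\Big)\le e^{(A_*+\delta)N}.
\]
The number of levels and profiles does not depend on $M$. This proves \eqref{ann}.

\emph{Step 6: a deterministic sequence.} Because of $\Gamma_L$, the patterns are, up to signs, $K$ uniformly chosen rows of a Hadamard matrix. For $i\ne j$, $NJ_{ij}$ is a sum of $K$ signs drawn without replacement from a balanced population. So $\E J_{ij}^4=O(N^{-2})$ and $\E\|J-\alpha\,\Id\|_4^4=o(N)$.

Fix an integer $k$. By \eqref{ann} and Markov's inequality, for a suitable $L$ and all large $M$ there is a realization with $\|J-\alpha\,\Id\|_4^4\le N/k$ and
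\[
A_N(\beta,\xi)\le A_*(\alpha,\beta)+1/k\qquad\text{for }\beta=1/k,\,2/k,\dots,k .
\]

Hadamard matrices exist in all orders $2^a12^b$, and the ratio of consecutive numbers of this form tends to one. For general $N$, use an admissible size $N'\ge N$ with $N'/N\to1$, and delete $N'-N$ columns. By Jensen's inequality in the deleted spins,
\[
NA_N(\beta)\le N'A_{N'}(\beta N'/N).
\]
The deletion changes the normalized Gram matrix of the patterns, and the projection onto their span, by matrices of bounded norm and rank $o(N)$, up to a factor tending to one. So it changes $\kappa_N$ and $N^{-1}\|P-\alpha\,\Id\|_4^4$ by $o(1)$. Finally let $k\to\infty$ slowly with $N$. Monotonicity in $\beta$ and continuity of $A_*$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem 3]
Since $A_*\le\beta/2$ and $A_N\ge\beta/2-\log2$, we may assume that $\alpha$ is small. Let $m$ maximize $\Phi$, and put
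\[
\chi=1-m^2,\qquad r=R(\beta\chi),\qquad\rho=\beta r,\qquad h=\artanh m=(\beta-\rho)m .
\]
Write $\varphi=\log\cosh$. Apply the Gibbs variational principle to the Gaussian integral in \eqref{A}, with the Gaussian trial law of mean $m\sqrt{\beta N}\,e_1$ and covariance $(r/\alpha)\Id$. For $g$ standard Gaussian, we get
\[
A_N\ge\E\varphi(h+\rho m+\sqrt\rho\,g)-\frac{\beta m^2}2-\frac12\Big(r-\alpha-\alpha\log\frac r\alpha\Big).
\]
Put $y=\rho\chi$. The derivatives of $\varphi$ of orders two to six are bounded by $C\cosh^{-2}$. Expansion in $\rho$, with the generator $m\partial+\frac12\partial^2$, gives
\[
\E\varphi(h+\rho m+\sqrt\rho\,g)=\varphi(h)+\rho m^2+\frac y2-\frac{y^2}4+\mathcal E,\qquad
|\mathcal E|\le C\chi\rho^3e^{C\rho}.
\]
On the other hand, $I(m)=hm-\varphi(h)$ gives
\[
A_*=\varphi(h)-\frac{\beta m^2}2+\rho m^2+\frac y2-\frac{\Lambda(r)}2 .
\]
Since $1+y=(1-\alpha)/(1-r)$, subtraction yields
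\begin{align*}
A_*-A_N&\le\frac{y^2}4-\frac{1-\alpha}2\Big(\log(1+y)-\frac y{1+y}\Big)-\mathcal E\\
&=\frac{y^3}3-\mathcal E+O(y^4+\alpha y^2).
\end{align*}

If $m>0$, then $r\le\sqrt\alpha$ by Lemma 1. Hence $y\le2\sqrt\alpha$ and $\rho\le\beta\sqrt\alpha$. The equation $m=\tanh(\beta(1-r)m)$ gives $\chi\le Ce^{-\beta}$. For small $\alpha$, every term above is then $O(\alpha^{3/2})$, uniformly in $\beta$.

If $m=0$, then $\beta\le\beta_c$. For small $\alpha$, the right side of \eqref{crit} is positive at $b=1+\alpha^{3/8}$, so $\beta_c\le1+2\alpha^{3/8}$. Thus
\[
y=\rho\le(\beta-1)_++\sqrt{\alpha\beta}\le C\alpha^{3/8}.
\]
In this case $\varphi(x)=x^2/2-x^4/12+x^6/45+O(x^8)$ gives $\mathcal E=y^3/3+O(y^4)$. The cubic terms cancel, and the remainder is again $O(\alpha^{3/2})$.
\end{proof}

\section{Further Remarks and Open Problems}

The results show that uniform self-averaging also fails from below, even among incoherent patterns. For $\beta(1+\sqrt\alpha)<1$, the pressure of independent patterns tends to $-\frac\alpha2\log(1-\beta)$ \cite{Ta}. This exceeds $A_*=G(\beta)$, because $R(b)<\alpha/(1-b)$ for $0<b<1$. For $\beta\ge\beta_c$, let $m$ be a positive maximizer of $\Phi$. Independent patterns have $\kappa_N\to\alpha$, so by Theorem 1 their limiting pressure exceeds $A_*$ by at least $\alpha\beta m^2/2$.

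The case $m=0$ of Theorem 1 does not use the patterns, and its proof applies to $J=P$ for any projection satisfying \eqref{inc}. Take $\alpha=1/2$ and $P=(\Id+O)/2$, where $O$ is symmetric and orthogonal with $\|O\|_4^4=o(N)$. For $2b\le\beta_1(1/2)$, the pressure with weight $e^{b\,\sigma\cdot O\sigma/2}$ is asymptotically at least $G(2b)-b/2$, the annealed pressure of the random orthogonal model. This covers the sine model of \cite{MPR}, and every bipartite spin glass whose couplings form a Hadamard matrix.

Two questions remain open. The first is whether incoherence can be removed from Corollary 1. Theorems 2 and 3 determine the minimum over all sign matrices only up to $O(\alpha^{3/2})$. We have not excluded that patterns with many couplings of order one do slightly better.

The second concerns loads $\alpha>1/4$ for which the interval $(\beta_1,\beta_c)$ is not empty. Theorem 2 holds there, but our condition for the convergence of the series $y$ fails at the maximizer $m=0$. We do not know whether $A_*$ is still the minimum in that interval.

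\end{document}
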